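# The Odds Law: Optimal Transfer of Diffusion Models via Scales and Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning only the scales and biases of a pre-trained diffusion model often works as well as tuning every weight. DiffFit explains this by modelling the target data as a coordinatewise rescaling of the source, but its proof concerns a regression problem rather than the diffusion loss. We determine the optimal transfer guarantee under this shift for the diffusion loss itself, with an arbitrary source and an arbitrary frozen network. Suppose that pixel $i$ is stretched by $\gamma_i\ge1$ and had noise-prediction loss $u_i$. A scale-and-bias adapter reaches the loss $u_i'$ given by
$$\frac{u_i'}{1-u_i'}=\gamma_i^2\,\frac{u_i}{1-u_i}.$$
If one-way functions exist, **no polynomial-size network can guarantee less**, however it is trained. This holds for every admissible Lipschitz loss curve, at all noise levels in any fixed range, even when the pre-trained network is essentially Bayes-optimal. It requires only that $D^\varepsilon$ of the $D$ pixels be nearly unstretched. The worst-case price of transfer is therefore $\sum_i(\gamma_i-1)/(\gamma_i+1)$, up to an arbitrarily small error per pixel, for both scale-and-bias tuning and full fine-tuning. In the extremal example the entire price is computational.

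## 1. Introduction

Large diffusion models [2] are trained once and then adapted to many domains. Xie et al. [1] found that tuning about 0.12% of a diffusion transformer, mainly biases and scaling factors, matches full fine-tuning on average over eight datasets. To explain this, they assume that the target is the image of the source under an unknown scaling. Their formal theorem treats least-squares regression with paired data and a one-layer generator. It involves neither the denoising loss nor a competing method. This leaves the main question open: *how well can scales and biases transfer a diffusion model, and can any efficient method do better?*

Rescaling loses no information, so one might expect transfer to be free. However, fine-tuning adds white noise to the *rescaled* data. Undoing the scaling leaves coloured noise, which the frozen network has never seen. One can whiten it by adding more noise, but this discards signal, and it seems that a fully trained network should be able to avoid the waste. We prove that in the worst case it cannot.

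We make three contributions.

1. We construct a scale-and-bias adapter that multiplies the odds of the loss in pixel $i$ by at most $\gamma_i^2$. It calls the frozen network once and works for every source (Theorem 1).
2. We prove a matching lower bound against all polynomial-size networks (Theorems 2 and 3). This is our main result. It covers low-rank adapters, full fine-tuning and training a larger model from scratch.
3. We deduce the exact worst-case price of transfer, and extend it to linear shifts such as a change of resolution (Section 4).

## 2. Related Works

### 2.1. Diffusion Models

The closest earlier work is by Gupta et al. [4]. Assuming one-way functions, they construct a prior with small score networks for which posterior sampling from a subset of the pixels is intractable. We borrow their idea of storing a key together with a function of that key, so that at every noise level either the key is visible or its image is hidden. Bruna and Han [5] relate posterior sampling to hard Ising models. Montanari and Vu [6] show how conjectured information-computation gaps obstruct diffusion sampling. These works establish that obstacles exist. We compute the exact size of one and match it with an algorithm. Yu and Yu [7] study a different transfer problem, the reuse of a frozen latent representation.

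### 2.2. Parameter-efficient Fine-tuning

Two lines of theory are relevant.

1. Expressivity. Normalization parameters [8], low-rank updates [9] and biases [10] can represent rich classes of targets when the frozen network is large enough.
2. Training dynamics. In the kernel regime, low-rank tuning approximates full fine-tuning [11].

To our knowledge, no earlier result shows that a parameter-efficient adapter is minimax optimal for the diffusion loss among all efficient methods.

### 2.3. Denoising and Coding

For Bayes denoisers, the inequality in Theorem 1 is a form of the Blachman–Stam inequality [12], closely related to the single-crossing property of the minimum mean squared error [13]. Adding known noise and correcting for it afterwards also appears in self-supervised denoising [14, 15]. Our lower bound uses superposition codes [16], whose error curves were studied by Bustin and Shamai [17], and wiretap codes [18, 19]. The new step is to give each superposition layer its own cryptographic key, released at the noise level where that layer stops being statistically hidden.

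## 3. Methodology

### 3.1. Preliminaries

**Diffusion Models.** We call the coordinates of $\mathbb R^D$ pixels. For $X\sim Q$ with finite second moments and an independent $Z\sim\mathcal N(0,I)$, write
$$Y_t=\sqrt t\,X+Z.$$
Up to a scalar factor, this is the forward process of [2] at signal-to-noise ratio (SNR) $t=\bar\alpha/(1-\bar\alpha)$. Fix $0<t_-\le t_+$ and a probability measure $\nu$ on $[t_-,t_+]$. A noise predictor $g$ has losses
$$\ell_{Q,i}(g,t)=\mathbb E\big(g_i(Y_t,t)-Z_i\big)^2,\qquad \mathcal L_{Q,i}(g)=\int\ell_{Q,i}(g,t)\,\nu(dt).$$
Omitting $i$ means summing over pixels. A star denotes the Bayes loss, which is the infimum over all measurable predictors. The zero predictor has loss $1$ per pixel.

**Domain Shift.** The target $P$ is the law of $\Gamma X$, where $\Gamma=\operatorname{diag}(\gamma)$ and $\gamma\in[1,\kappa]^D$. This is the shift in the informal theorem of [1], with one factor per coordinate. A common factor only shifts the noise schedule, so we measure scales relative to the smallest one. Define
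$$\psi_\gamma(u)=\frac{\gamma^2u}{1+(\gamma^2-1)u},\qquad \Pi(\gamma)=\sum_{i=1}^D\frac{\gamma_i-1}{\gamma_i+1}.$$
For a scalar $\gamma\ge1$, the map $\psi_\gamma$ is increasing and $\gamma^2$-Lipschitz on $[0,\infty)$. It multiplies the odds $u/(1-u)$ by $\gamma^2$.

### 3.2. Parameter-efficient Fine-tuning

**Adapter Design.** We freeze $g$ and place one scale and one bias on each side of it:
$$g_{a,b,c}(y,t)=a\odot g(\Gamma^{-1}y+b,\,t)+c.$$
The input bias supplies the missing noise, and the output bias cancels part of its effect.

**Theorem 1.** *Let $g$ have finite loss on $Q$, and draw $b\sim\mathcal N(0,I-\Gamma^{-2})$.*

*(i) There are vectors $a$ and $c=c(b)$ such that, for every $i$,*
$$\mathbb E_b\,\mathcal L_{P,i}(g_{a,b,c})\le\psi_{\gamma_i}\big(\mathcal L_{Q,i}(g)\big).$$
*If $a$ and $c$ may depend on $t$, the same inequality holds for $\ell$ at each noise level.*

*(ii) The choice $a_i=1$, $c_i=-\gamma_ib_i/(\gamma_i+1)$ gives, for every $t$,*
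$$\mathbb E_b\,\ell_P(g_{a,b,c},t)=\ell_Q(g,t)+\Pi(\gamma).$$

*In each case, some fixed $b$ has total loss $\mathcal L_P$ no larger than the average over $b$.*

*Proof.* Write the target observation as $\sqrt t\,\Gamma X+Z'$. The frozen network receives $\sqrt t\,X+Z$, where $Z=\Gamma^{-1}Z'+b$ is standard Gaussian. Its input therefore has exactly the pre-training distribution. Fix a pixel, drop its index, and put $\omega=1-\gamma^{-2}$. Given $t$, $X$ and the whole vector $Z$, the conditional means of $Z'$ and $b$ in this pixel are $Z/\gamma$ and $\omega Z$.

(i) Take expectations over $t\sim\nu$ as well. Let $H$ be the scalar multiple of the network's output that best predicts $Z$, and let $p=\mathbb E(Z-H)^2$. Then
$$p\le\min\{\mathcal L_{Q,i}(g),1\},\qquad \mathbb E[HZ]=\mathbb E[H^2]=1-p.$$
For $F=H-(1-p)b$, the conditional means above give
$$\mathbb E[FZ']=\frac{1-p}{\gamma},\qquad \mathbb E[F^2]=(1-p)-\omega(1-p)^2=\frac{(1-p)\big(1+(\gamma^2-1)p\big)}{\gamma^2}.$$
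With $\lambda=\gamma/(1+(\gamma^2-1)p)$, we obtain
$$\mathbb E(Z'-\lambda F)^2=1-\frac{1-p}{1+(\gamma^2-1)p}=\psi_\gamma(p).$$
The prediction $\lambda F$ has the required form, and $\psi_\gamma$ is increasing. Taking $\nu$ to be a point mass gives the statement at each $t$.

(ii) The adapter's error is the frozen network's error plus
$$N=Z+c-Z'=\frac{b}{\gamma+1}-\Big(1-\frac1\gamma\Big)Z'.$$
Direct computation gives $\mathbb E[NZ]=0$ and $\mathbb E[N^2]=(\gamma-1)/(\gamma+1)$. By joint Gaussianity, $N$ is independent of $X$ and the vector $Z$. The two mean squared errors therefore add. ∎

**Fine-tuning.** For a fixed input scale and bias, the loss is a convex quadratic in $(a,c)$. If $\gamma$ is unknown and the frozen network is Lipschitz, unpaired target samples suffice.

**Corollary 1.** *Suppose that $g(\cdot,t)$ is $\theta$-Lipschitz, $\mathbb EX_i^2=1$ and $\mathbb EX_i^4\le K$. Given $m$ independent target samples, let $\hat\gamma_i$ be the root mean square of pixel $i$, clipped to $[1,\kappa]$. Build the adapter $f$ of Theorem 1(ii) from $\hat\gamma$. With $\delta=\kappa^2\sqrt{K/m}$,*
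$$\sqrt{\mathbb E\,\mathcal L_P(f)}\le\sqrt{\mathcal L_Q(g)+\Pi(\gamma)+\delta D}+\theta\delta\sqrt{t_+D}.$$

*Proof.* We have $\mathbb E(\hat\gamma_i-\gamma_i)^2\le\mathbb E(\hat\gamma_i^2-\gamma_i^2)^2\le\delta^2$, so $\mathbb E\,\Pi(\hat\gamma)\le\Pi(\gamma)+\delta D$. Apply Theorem 1(ii) to the law of $\hat\Gamma X$. Replacing $\hat\Gamma X$ by $\Gamma X$ changes the output of $f$ by at most $\theta\sqrt{t_+}\,\|(\hat\Gamma-\Gamma)X\|$. Minkowski's inequality gives the claim. ∎

**Inference and Storage.** The time-independent adapter stores at most $4D$ numbers per domain and adds $O(D)$ operations to each network call.

### 3.3. Analysis

We first identify the loss curves that a well-trained model can have. Apply Theorem 1(i) to a Bayes predictor, with all scales equal. It shows that the odds of $\ell^*_{Q,i}(t)$, divided by $t$, do not increase with $t$. Every Bayes loss curve thus has the form
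$$u_i(t)=\frac{t\,v_i(t)}{1+t\,v_i(t)},\qquad v_i\ge0\text{ nonincreasing}.\tag{1}$$
We call such curves *admissible*. The quantity $v_i(t)$ can be read as the variance of the detail still unresolved at SNR $t$.

**Theorem 2 (informal).** *Assume that one-way functions exist and that at least $D^\varepsilon$ scales are close to $1$. Prescribe any admissible Lipschitz curves $u_i$. There is a source with an essentially Bayes-optimal network of polynomial size for which the following hold at every $t\in[t_-,t_+]$, up to an arbitrarily small error per pixel.*

| Data | Predictor | Loss |
|---|---|---|
| Source | Pre-trained network | at most $\sum_i u_i(t)$ |
| Target | Bayes predictor | at most $\sum_i u_i(\gamma_i^2t)$ |
| Target | Scale-and-bias adapter | at most $\sum_i\psi_{\gamma_i}(u_i(t))$ |
| Target | **Every polynomial-size network** | **at least** $\sum_i\psi_{\gamma_i}(u_i(t))$ |

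The formal statement is Theorem 3 in the supplementary material.

The source is a sum of many faint layers of detail. Each layer is a codeword masked by a pseudorandom string, and the keys are stored in a few unstretched pixels. As the SNR grows on the source, each key becomes readable just as it is needed. On the target, the stretched pixels become clear earlier, but the keys do not. An efficient network must treat the masked layers as random. Their sum is then nearly Gaussian, and for a Gaussian residual the adapter's linear correction is optimal.

## 4. Consequences

### 4.1. Transfer to Downstream Domains

**Setup.** We ask how much the loss can rise from pre-training to the best efficient fine-tuning. Theorem 1(ii) bounds the rise by $\Pi(\gamma)$, using a time-independent adapter.

**Results.** This bound is tight for every weighting of the noise levels.

**Corollary 2.** *Under the assumptions of Theorem 3, for all $\beta>0$ and $C\ge1$ there are a source $Q$ and a polynomial-size $g$, within $D^{-C}$ of its Bayes loss, with the following property. For every polynomial-size $f$, all large $D$ and every $\nu$,*
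$$\mathcal L_P(f)\ge\max\{\mathcal L_Q(g),\mathcal L_P^*\}+\Pi(\gamma)-2\beta D.$$

*Proof.* Apply Theorem 3 with $v_i(t)=1/(\gamma_i\max\{t,t_-\})$. For $t\ge t_-$,
$$u_i(t)=u_i(\gamma_i^2t)=\frac1{1+\gamma_i},\qquad \psi_{\gamma_i}(u_i(t))=\frac{\gamma_i}{1+\gamma_i}.\qquad ∎$$

For example, double all but $D^{0.01}$ pixels. The best efficient loss can rise from $1/3$ to $2/3$ per pixel, while the Bayes loss stays at most $1/3$.

The variational bound [3] corresponds to log-uniform $\nu$ with $t_-<t_+$. For this weighting, every source satisfies
$$|\mathcal L_P^*-\mathcal L_Q^*|\le\frac{2\sum_i\log\gamma_i}{\log(t_+/t_-)}.\tag{2}$$
To see this, let $I_Q(t)=I(X;Y_t)$. Lemma 1 below gives
$$\mathcal L_Q^*=\frac{2\big(I_Q(t_+)-I_Q(t_-)\big)}{\log(t_+/t_-)},$$
and likewise for $P$. Data processing gives $I_P\ge I_Q$. Also $I_P\le I_Q+\sum_i\log\gamma_i$, because $\sqrt tX+\Gamma^{-1}Z$ has no more differential entropy than $\sqrt tX+Z$. This proves (2).

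Thus, over a wide range of noise levels, unlimited computation makes rescaling almost free. Moreover, when the pre-trained network is Bayes-optimal, the adapter exceeds the target's Bayes loss by at most $\Pi(\gamma)$ plus the right side of (2). By Corollary 2, the term $\Pi(\gamma)$ cannot be improved by any efficient method.

### 4.2. From Low Resolution to High Resolution

**Setup.** Let $P$ be the law of $AX$, where $A$ is an injective $D'\times D$ matrix, $D'$ is polynomial in $D$, and the singular values of $A$ are $\gamma_i\in[1,\kappa]$.

**Results.** The upper bound $\Pi(\gamma)$ and the lower bound of Corollary 2 remain valid. Orthogonal changes of basis preserve white noise, total loss and polynomial size. The component of the observation orthogonal to the range of $A$ is pure noise, which can be predicted exactly and simulated independently. The singular value decomposition therefore reduces both bounds to the diagonal case, with the adapter acting in the singular bases.

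For nearest-neighbour upsampling, all singular values agree, so transfer is free after shifting the noise schedule. Periodic bilinear upsampling, which keeps the old pixels and inserts averages, has singular values
$$\sqrt{\big(1+\cos^2(\omega_1/2)\big)\big(1+\cos^2(\omega_2/2)\big)}\in[1,2]$$
at frequencies $(\omega_1,\omega_2)$. Its worst-case price is about $0.18$ per source pixel, although the two upsampled images contain the same information.

## 5. Conclusions and Limitations

Under a rescaling of the data, scales and biases achieve the best guarantee available to any efficient method. The guarantee has a closed form in terms of the pre-training loss.

This optimality is worst-case and asymptotic. Full fine-tuning may do better on a particular dataset, and our hard sources are artificial. Our adapter has parameters for each coordinate, whereas the DiffFit implementation shares them across tokens. We estimate the input scale from moments and do not prove that gradient descent finds it. Finally, the results concern the white-noise denoising loss, not sample quality. If $\gamma$ is known, one can generate the target by rescaling source samples, or avoid the price by rescaling the training noise along with the data.

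---

# Supplementary Material

## 6. More Theoretical Analysis

We now state and prove the formal version of Theorem 2, in the following setting.

- A *network* is a Boolean circuit that reads $(y,t)$ to finitely many binary digits and outputs a rational vector. Polynomial size refers to a sequence indexed by $D$. This includes every architecture with polynomially many operations at polynomial precision. The circuit may depend arbitrarily on $Q$ and $\gamma$, so training time and training data are unrestricted.
- One-way functions secure against polynomial-size circuits exist.
- The numbers $\kappa,K,t_-,t_+$ and $\varepsilon\in(0,1)$ are fixed. We have $\gamma\in[1,\kappa]^D$, and its $\lceil D^\varepsilon\rceil$-th smallest entry tends to $1$.
- Each $v_i:[0,\infty)\to[0,K]$ is nonincreasing and $K$-Lipschitz, and $u_i$ is given by (1). These functions may depend on $D$.

**Theorem 3.** *For every $\beta>0$ and $C\ge1$, there are efficiently samplable sources $Q$ with uniformly bounded pixels, and polynomial-size networks $g$, such that the following hold for all large $D$ and all $t\in[t_-,t_+]$.*

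*(a) The pre-trained network satisfies*
$$\ell_Q(g,t)\le\ell_Q^*(t)+D^{-C},\qquad \sum_i\big(\ell_{Q,i}(g,t)-u_i(t)\big)_+\le\beta D.$$

*(b) The target has Bayes loss*
$$\ell_P^*(t)\le\sum_iu_i(\gamma_i^2t)+\beta D.$$

*(c) Every polynomial-size sequence $f$ satisfies, once $D$ is large enough depending on $f$,*
$$\ell_P(f,t)\ge\sum_i\psi_{\gamma_i}(u_i(t))-\beta D.$$

By (a), (c) and Theorem 1(i), no polynomial-size network beats the adapter's expected loss on this target by more than $(\kappa^2+1)\beta D$, at any noise level in the range. The proof is in Section 6.4.

### 6.1. Notation

Logarithms are natural, and TV is total variation distance. We write $\operatorname{mmse}(X,t)=\mathbb E\|X-\mathbb E[X|Y_t]\|^2$, and $\operatorname{mmse}(X,t\,|\,S)$ when $S$ is also observed. A noise predictor corresponds to a data estimator $\hat x$ through $g=y-\sqrt t\,\hat x$. Hence $\ell_Q^*(t)=t\operatorname{mmse}(X,t)$.

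For $s<t$ and a fresh standard Gaussian $W$, the variable $\sqrt{s/t}\,Y_t+\sqrt{1-s/t}\,W$ is an observation at SNR $s$. We call this *degrading* the observation. It can be done separately in each pixel, and it shows that mmse is nonincreasing in $t$.

### 6.2. General Auxiliary Results

**Lemma 1** ([20]). *If $\mathbb E\|X\|^2<\infty$, then $I(X;Y_t)=\frac12\int_0^t\operatorname{mmse}(X,s)\,ds$.*

**Lemma 2** ([21]). *Under our cryptographic assumption, for every polynomial $p$ there is a polynomial-time map $G:\{0,1\}^k\to\{0,1\}^{p(k)}$ such that every polynomial-size circuit family distinguishes $G(S)$, for uniform $S$, from a uniform string with advantage $k^{-\omega(1)}$.*

In particular, replacing $G(S)$ by a uniform string changes the mean of any efficiently computable, polynomially bounded statistic by $o(1)$.

### 6.3. Useful Lemmas

The first lemma gives a code that is hidden at one SNR and decodable at a larger one. It follows from the standard wiretap argument [18, 19], which we include in the form we need.

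**Lemma 3.** *Fix $\sigma>0$, $0\le\tau<\tau'$ and a bounded symmetric random variable $R$. For $\xi\in\{\pm1\}^n$, consider the channel*
$$Y_t=\sqrt t\,(\sigma\xi+\mathbf R)+Z,$$
*where $\mathbf R$ consists of independent copies of $R$. There is $c_0>0$ such that, for all large $n$, some matrix $M\in\mathbb F_2^{n\times r}$, with $1\le r\le n$ and no zero row, has the following properties. For every $z\in\mathbb F_2^n$, if $\xi=(-1)^{z+Mw}$ with $w$ uniform in $\mathbb F_2^r$, then:*

*(i) For $t\le\tau$, the law of $Y_t$ given the first bit $w_1$ is within $e^{-c_0n}$ in TV of the output law for uniform $\xi$.*

*(ii) For $t\ge\tau'$, the vector $w$ can be recovered from $(Y_t,z)$ with error probability at most $e^{-c_0n}$.*

*Proof.* Let $I(t)$ be the mutual information of one channel use with a uniform sign. It is strictly increasing. Indeed, $I(t)>0=I(0)$ for $t>0$. Suppose that $I(s)=I(t)$ with $0<s<t$. Then the sign has the same posterior given $Y_t$ as given its degraded version $Y_s$. These two observations have a positive joint density, so that posterior is constant, contradicting $I(t)>0$.

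Choose $I(\tau)<\rho_0<\rho<\rho_1<I(\tau')$ and put $r=\lceil\rho n/\log2\rceil$. Draw $M$ and $z$ uniformly. Let $\Lambda_t(\xi,y)$ be the density of the output given $\xi$, divided by its density under uniform input. Then $\log\Lambda_t(\xi,Y_t)$ is a sum of $n$ i.i.d. terms with mean $I(t)$. Each one-pixel ratio is at most $2$, and its reciprocal has mean $1$. Chernoff's bound therefore applies to both tails.

For $w'\ne w$, the word $\xi'=(-1)^{z+Mw'}$ is uniform and independent of $(\xi,Y_t)$. Hence
$$\mathbb E[\Lambda_t(\xi',Y_t)\mid w,\xi,Y_t]=1.\tag{3}$$
By (3) and Markov's inequality, maximum-likelihood decoding at $\tau'$ has average error at most
$$\mathbb P\big(\Lambda_{\tau'}(\xi,Y_{\tau'})\le e^{n\rho_1}\big)+2^re^{-n\rho_1}=e^{-\Omega(n)}.$$

Given $(M,z,w_1)$, the density ratio of the output at $\tau$ is $2^{1-r}\sum_{w':\,w'_1=w_1}\Lambda_\tau(\xi',y)$. By (3) and Jensen's inequality, the average Kullback–Leibler divergence from the output law for uniform input is at most
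$$\mathbb E\log\big(1+2^{1-r}\Lambda_\tau(\xi,Y_\tau)\big)\le2^{1-r}e^{n\rho_0}+(n+1)\,\mathbb P\big(\Lambda_\tau(\xi,Y_\tau)>e^{n\rho_0}\big)=e^{-\Omega(n)}.$$

A zero row occurs with probability at most $n2^{-r}$. So some $M$ without a zero row makes both the error and the divergence exponentially small. By symmetry of the noise, changing $z$ only flips signs of the output, and so does changing $w_1$. Both bounds therefore hold for every $z$, and the second for both values of $w_1$. Pinsker's inequality gives (i) at $\tau$. Degrading gives the other values of $t$. ∎

We next superpose such codes. Fix a grid $\tau_j=jh$ and amplitudes $\sigma_1,\dots,\sigma_J\ge0$. With independent uniform signs $\zeta_l$, put
$$R_j=\sum_{l\ge j}\sigma_l\zeta_l,\qquad V_j=\sum_{l\ge j}\sigma_l^2.$$
For each $\sigma_j>0$, take $M_j$ from Lemma 3 with parameters $(\sigma,R,\tau,\tau')=(\sigma_j,R_{j+1},\tau_j,\tau_{j+1})$. Use a common length $n$ for which all the errors are at most $\eta$. The *layered block* with shifts $z_1,\dots,z_J$ is
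$$X=\sum_{j=1}^J\sigma_j\xi_j,\qquad \xi_j=(-1)^{z_j+M_jw^{(j)}},$$
where the $w^{(j)}$ are independent and uniform. Layers of amplitude zero are omitted.

**Lemma 4.** *Let $B\ge\sum_l\sigma_l$. For all shifts and all $1\le j\le J$:*

*(i) If $t\le\tau_j$, then, given $\xi_1,\dots,\xi_{j-1}$, replacing $\xi_j,\dots,\xi_J$ by independent uniform sign vectors changes the law of $Y_t$ by at most $J\eta$ in TV.*

*(ii) If $t\ge\tau_j$, there is an estimator with values in $[-B,B]^n$, using only $Y_t$ and $z_1,\dots,z_{j-1}$, whose mean squared error in each pixel is at most*
$$\frac{V_j}{1+tV_j}+4B^2J(J+1)\eta.$$

*Proof.* (i) Replace the layers in the order $J,J-1,\dots,j$. At layer $l$, condition on the earlier layers and subtract them. The later layers are already uniform, so the channel is the one for which $M_l$ was chosen. Since $t\le\tau_l$, this step costs at most $\eta$.

(ii) Decode layers $l=1,\dots,j-1$ in order. At step $l$, subtract the earlier layers and degrade to SNR $\tau_{l+1}\le t$. If the true earlier layers are subtracted, part (i) lets us treat the later layers as uniform at cost $J\eta$. Lemma 3(ii) then recovers $\xi_l$ with further error $\eta$. All steps succeed except with probability $J(J+1)\eta$.

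No $M_l$ has a zero row, so the sum of the remaining layers has mean zero and variance $V_j$ in each pixel. With the true earlier layers subtracted, its best linear estimate has error $V_j/(1+tV_j)$. Add back the decoded layers and clip to $[-B,B]$. Clipping cannot increase the error, and a decoding failure costs at most $4B^2$. ∎

The last lemma shows that a sum of faint random layers is as hard to denoise as a Gaussian.

**Lemma 5.** *Let $R=\sum_l\sigma_l\zeta_l$ have variance $V\le K$. Uniformly over $s\in[0,\kappa^2t_+]$, as $\max_l\sigma_l\to0$,*
$$\operatorname{mmse}(R,s)\ge\frac V{1+sV}-o(1).$$

*Proof.* By compactness, it suffices to consider sequences along which $V$ and $s$ converge. Then $R$ converges in law to a possibly degenerate Gaussian, and $\mathbb ER^4\le3K^2$. Let $\varphi$ be the standard normal density, and put $A_p(y)=\mathbb E[R^p\varphi(y-\sqrt sR)]$ for $p=0,1,2$. By uniform integrability, these functions converge pointwise to their Gaussian counterparts. Now
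$$\operatorname{mmse}(R,s)=\int\big(A_2-A_1^2/A_0\big)\,dy,$$
and the integrand is nonnegative. Fatou's lemma gives the claim. ∎

### 6.4. Proof of Theorem 3

Fix a small $h\le\min\{1/3,t_-/2\}$, to be chosen at the end, and let $D\to\infty$. Constants in $O(h)$ depend only on $K,\kappa,t_\pm$. The other asymptotic notation may also depend on $h$ and $C$. All estimates are uniform in $t\in[t_-,t_+]$.

**Layers.** Put $t_*=\kappa^2t_++1$. Replacing $v_i(t)$ by $\min\{v_i(t),K(t_*-t)_+\}$ changes nothing in the statement, so assume that $v_i(t_*)=0$. Let $J=\lceil t_*/h\rceil$ and $\tau_j=jh$, and define
$$V_{i,j}=h\lfloor v_i(\tau_j)/h\rfloor,\qquad \sigma_{i,j}^2=V_{i,j}-V_{i,j+1}\in[0,(K+1)h].$$
Group the pixels into classes according to $(V_{i,j})_{j\le J}$ and $\lfloor\gamma_i/h\rfloor$. The number of possible classes does not depend on $D$. Each class determines a layered block. We may take $B=\max\{1,\sqrt{JK}\}$ for all of them.

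**Locks.** For each $j$, take a further code from Lemma 3, with parameters $(1,0,\tau_{j-1},\tau_j)$. A *level-$j$ lock* stores a bit as $(-1)^{Mw}$, where $w_1$ is that bit and the other entries of $w$ are uniform. The bit is hidden at SNR at most $\tau_{j-1}$ and readable at SNR at least $\tau_j$.

Only finitely many channels occur. A common length $n=O(\log D)$ therefore makes every error in Lemma 3 at most $\eta=D^{-C-4}$.

**The source.** Let $k=\lfloor D^{\varepsilon/2}\rfloor$, and take $G:\{0,1\}^k\to\{0,1\}^D$ from Lemma 2. A sample from $Q$ is generated as follows.

1. Draw independent uniform keys $S_1,\dots,S_J\in\{0,1\}^k$, and write $S$ for their tuple.
2. Store each bit of $S_j$ in a level-$j$ lock. The locks occupy the $Jkn=o(D^\varepsilon)$ pixels with the smallest scales.
3. Split the remaining pixels of each class into fixed blocks of length $n$. Fill each with a layered block whose $j$-th shift is the restriction of $G(S_j)$ to its pixels.
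4. Set the $O(\log D)$ leftover pixels to zero.

Given $S$, all locks and blocks are independent. Every pixel lies in $[-B,B]$, and sampling takes polynomial size.

Write $\mu_i(s)=v_i(s)/(1+sv_i(s))$, which is Lipschitz with a constant depending only on $K$. Lemma 4(ii) and degrading give the following fact.

**(★)** Let $s\in[t_-/2,\kappa^2t_+]$. Suppose that a block is observed at SNR at least $s$ in every pixel, and that the keys $S_l$ with $l<\lfloor s/h\rfloor$ are known. Then each of its pixels $i$ can be estimated with mean squared error at most $\mu_i(s)+O(h)$.

**Proof of (a).** Choose $j$ with $\tau_{j-1}\le t<\tau_j$, and split the observation as $Y=(Y_{\rm lock},Y_{\rm rest})$. The keys $S_1,\dots,S_{j-1}$ can be decoded from $Y_{\rm lock}$, except with probability $Jk\eta$. By (★), every block pixel has Bayes loss at most $t\mu_i(t)+O(h)=u_i(t)+O(h)$. The other $o(D)$ pixels each have Bayes loss at most $1$. Thus
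$$\sum_i\big(\ell^*_{Q,i}(t)-u_i(t)\big)_+\le O(h)D+o(D).\tag{4}$$

To compute the Bayes predictor, we show that the blocks add almost no information about the keys. First replace layers $j,\dots,J$ of every block by uniform signs. By Lemma 4(i), this changes the law of $(S,Y)$ by at most $DJ\eta$ in TV. Next, generate the earlier layers from the keys decoded from $Y_{\rm lock}$ instead of the true keys. This costs at most $Jk\eta$.

In the resulting law, $S$ and $Y_{\rm rest}$ are independent given $Y_{\rm lock}$, and the marginal of $(S,Y_{\rm lock})$ is unchanged. The marginal of $Y$ has also moved by at most $J(D+k)\eta$. By the triangle inequality, the true posteriors $\pi$ of $S$ satisfy
$$\mathbb E\,\mathrm{TV}\big(\pi(\cdot|Y),\pi(\cdot|Y_{\rm lock})\big)\le2J(D+k)\eta.\tag{5}$$

Define
$$\hat x(y,t)=\sum_{\mathbf s}\pi(\mathbf s|y_{\rm lock})\,\mathbb E[X\mid Y=y,S=\mathbf s].$$
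Using $\pi(\mathbf s|y)$ in this formula would give the posterior mean exactly. Each conditional mean has norm at most $B\sqrt D$, so (5) yields
$$\mathbb E\big\|\hat x(Y,t)-\mathbb E[X|Y]\big\|^2\le8B^2DJ(D+k)\eta=O(D^{-C-2}).$$

The posterior $\pi(\cdot|y_{\rm lock})$ is a product over key bits, and each factor is computed by enumerating at most $2^n$ words. Given the keys, the conditional mean is computed separately for each lock and block, by enumerating at most $2^{Jn}=\operatorname{poly}(D)$ possibilities. We can therefore estimate $\hat x$ by sampling keys and averaging.

It remains to turn this procedure into a circuit. On $\|y\|_\infty\le D$, all log-likelihoods are polynomially bounded and polynomially Lipschitz in $(y,t)$. The complement contributes an exponentially small loss. Hence polynomially many digits suffice. By Hoeffding's inequality and a union bound over rounded inputs, a single choice of random bits, for polynomially many samples, gives accuracy $D^{-C-1}$ in every pixel on every such input. Hard-wire these bits, and let $g$ output $y$ minus $\sqrt t$ times the estimate.

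Then $\ell_Q(g,t)\le\ell_Q^*(t)+D^{-C}$ for large $D$. The excess loss in each pixel is nonnegative, so (4) also holds for $g$.

**Proof of (b).** Let $X'=\Gamma X$ and $Y'_t=\sqrt tX'+Z$. Apply Lemma 1 with and without conditioning on $S$. Since $S\to X'\to Y'_t$ is a Markov chain,
$$\int_0^t\big(\operatorname{mmse}(X',s)-\operatorname{mmse}(X',s\,|\,S)\big)\,ds=2I(S;Y'_t)\le2Jk.$$
The integrand is nonnegative, and both of its terms are nonincreasing. Restricting the integral to $[t-h,t]$ gives
$$\operatorname{mmse}(X',t)\le\operatorname{mmse}(X',t-h\,|\,S)+2Jk/h.$$

Consider a block with smallest scale $\underline\gamma$. At target SNR $t-h$, each of its source pixels is observed at SNR at least
$$s=\underline\gamma^2(t-h)=\gamma_i^2t-O(h).$$
Apply (★) to every block. The other $o(D)$ pixels are bounded, so
$$\ell_P^*(t)\le\sum_i t\gamma_i^2\mu_i(\gamma_i^2t)+O(h)D+o(D)=\sum_iu_i(\gamma_i^2t)+O(h)D+o(D).\tag{6}$$

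**Proof of (c).** Let $f$ have polynomial size, and let $t=t_D$ be any sequence in $[t_-,t_+]$. Since $t_D$ can be hard-wired into a distinguisher, the bound below is uniform in $t$.

Let $\hat X_i$ be $(Y'_{t,i}-f_i(Y'_t,t))/(\sqrt t\,\gamma_i)$, clipped to $[-B,B]$. Then
$$\ell_P(f,t)\ge\mathbb ET,\qquad T=\sum_{i\text{ in a block}}t\gamma_i^2(\hat X_i-X_i)^2.$$
The statistic $T$ is bounded by $4B^2\kappa^2t_+D$. It depends only on $Y'_t$ and the clean block pixels.

Let $j$ be the least index with $\tau_{j-1}\ge t+h$. Then $\tau_j\le t+3h$ and $j\le J$. We change the experiment in two steps.

*First, replace the locks of levels $j,\dots,J$ by uniform signs.* Their scales tend to $1$, so for large $D$ their pixels have SNR at most $t+h\le\tau_{j-1}$. By Lemma 3(i) and degrading, the joint law of $Y'_t$ and the clean blocks changes by at most $Jk\eta$ in TV. Hence $\mathbb ET$ changes by $o(1)$.

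*Second, replace $G(S_j),\dots,G(S_J)$ by independent uniform strings, one at a time.* After the first step, these keys enter the experiment only through their images under $G$. The rest of the experiment, including $f$ and $T$, can be simulated by a polynomial-size circuit. Indeed, the rounded Gaussian observations read by $f$ can be sampled with exponentially small TV error. By Lemma 2, $\mathbb ET$ again changes by $o(1)$.

In the final experiment, layers $j,\dots,J$ consist of independent uniform signs. Each block pixel is the sum of its earlier layers and a residual
$$R^{(i)}=\sum_{l\ge j}\sigma_{i,l}\zeta_{i,l}.$$
The residuals are independent of one another, of the earlier layers and of the locks. Even an estimator that is given the earlier layers has error at least $\operatorname{mmse}(R^{(i)},\gamma_i^2t)$ in pixel $i$.

The variance of $R^{(i)}$ is $V_{i,j}=v_i(t)+O(h)$, and its amplitudes are at most $\sqrt{(K+1)h}$. Lemma 5 now gives
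$$\ell_P(f,t)\ge\sum_i\frac{\gamma_i^2t\,v_i(t)}{1+\gamma_i^2t\,v_i(t)}-\delta(h)D-o(D),\tag{7}$$
where $\delta(h)\to0$ as $h\to0$, and $\delta$ depends only on $K,\kappa,t_\pm$. By (1), the $i$-th summand is $\psi_{\gamma_i}(u_i(t))$.

Finally, choose $h$ so that $\delta(h)$ and the $O(h)$ terms are below $\beta/2$. This choice does not depend on $f$. Then (4), (6) and (7) give (a), (b) and (c) for all large $D$. ∎

## References

[1] E. Xie, L. Yao, H. Shi, Z. Liu, D. Zhou, Z. Liu, J. Li, and Z. Li. DiffFit: Unlocking transferability of large diffusion models via simple parameter-efficient fine-tuning. arXiv:2304.06648, 2023.

[2] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

[3] D. Kingma, T. Salimans, B. Poole, and J. Ho. Variational diffusion models. *NeurIPS*, 2021.

[4] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

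[5] J. Bruna and J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.

[6] A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

[7] Y. Yu and L. Yu. On the limits of latent reuse in diffusion models. arXiv:2605.13448, 2026.

[8] A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.

[9] Y. Zeng and K. Lee. The expressive power of low-rank adaptation. arXiv:2310.17513, 2023.

[10] E. Williams et al. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957, 2024.

[11] S. Malladi, A. Wettig, D. Yu, D. Chen, and S. Arora. A kernel-based view of language model fine-tuning. *ICML*, 2023.

[12] N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inf. Theory*, 1965.

[13] D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

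[14] N. Moran, D. Schmidt, Y. Zhong, and P. Coady. Noisier2Noise: Learning to denoise from unpaired noisy data. *CVPR*, 2020.

[15] T. Pang, H. Zheng, Y. Quan, and H. Ji. Recorrupted-to-Recorrupted: Unsupervised deep learning for image denoising. *CVPR*, 2021.

[16] T. Cover. Broadcast channels. *IEEE Trans. Inf. Theory*, 1972.

[17] R. Bustin and S. Shamai. MMSE of "bad" codes. *IEEE Trans. Inf. Theory*, 2013.

[18] A. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 1975.

[19] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.

[20] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[21] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
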